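\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\magn}{\mathsf{Mag}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}
\newtheorem{rmk}[defn]{Remark}

\begin{document}

\title[An approximation scheme for Solow--Polasky diversity]{An approximation scheme for Solow--Polasky diversity and subset selection with the exponential kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magnitude, also known as Solow--Polasky diversity, measures how diverse a finite data set is.
Selecting $k$ out of $n$ points so as to maximize it can be done exactly on a line, and was recently shown to be NP-hard in the plane.
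This article determines how well the problem can be approximated in Euclidean space of fixed dimension $d$.
A randomized algorithm attains a $1-\varepsilon$ fraction of the optimum in time $f(\varepsilon,d)\,n^{O_d(1)}$, with no assumption on the spacing of the points or the bandwidth of the kernel.
The same guarantee holds for the explained variance in subset selection for Gaussian process regression with exponential covariance.
On the other hand, there is no fully polynomial scheme in the plane, and no $0.95$-approximation in Hamming space, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Solow--Polasky diversity \cite{SolowPolasky} of a finite set $S\subset\bR^d$ is the sum of the entries of the inverse of the matrix $(e^{-|x-x'|})_{x,x'\in S}$.
The same number is the magnitude of $S$ as a metric space \cite{Leinster}.
It equals $1$ for a single point and approaches the cardinality of $S$ as the points move apart.
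It serves as an objective in evolutionary optimization \cite{UlrichThiele} and as a measure of the diversity of latent representations \cite{Limbeck}.

Which $k$ points of a given data set have the largest magnitude?
In practice they are chosen greedily \cite{UlrichThiele,Andreeva}, but magnitude is not submodular in general \cite{Andreeva}, so the usual guarantee for greedy selection is unavailable.
The exact problem has now been classified.
It is solvable by dynamic programming on a line \cite{Emmerich}, and it is NP-hard in general metric spaces \cite{EPDgeneral} and even in the Euclidean plane \cite{EPDplane}.
These results leave its approximability open.

A parallel question arises in regression, where one observes $k$ out of $n$ correlated variables in order to predict another one.
Das and Kempe \cite{DasKempe08} solved this problem exactly when the variables sit on a line and their covariance decays exponentially with distance.
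Spatial data have two or three dimensions, and there the Markov property of the line is lost.
To the best of our knowledge, no approximation scheme was known for either problem in any dimension $d\geq2$.

The difficulty is common to both problems.
The optimal coefficients of the selected points have both signs, and many nearly cancelling groups of points can together have a large effect far away.
The usual first step of a geometric approximation scheme would be to replace the points by a net whose mesh depends only on the accuracy.
This step lacks justification here, since magnitude is not continuous in the Hausdorff distance \cite{GGL}.
We therefore have to follow the interaction of all scales at once.

The results are as follows.
\begin{itemize}
\item In every fixed dimension, maximizing magnitude over subsets of size $k$ admits a randomized polynomial-time approximation scheme. The exponent of $n$ in its running time does not depend on the accuracy (Theorem \ref{thm:main} and Corollary \ref{cor:main}).
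\item The scheme applies to every Lipschitz target. In particular, it solves the problem of Das and Kempe within a factor $1-\varepsilon$ in $\bR^d$.
\item Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial scheme in the plane, and no scheme at all in Hamming space of unbounded dimension (Propositions \ref{prop:plane} and \ref{prop:hamming}).
\end{itemize}

Section \ref{sec:background} fixes notation and recalls the Hilbert space behind magnitude.
Section \ref{sec:stability} bounds the effect of moving and deleting points.
Section \ref{sec:decomposition} contains the main construction, a random hierarchy in which a few points are shared between cells.
Section \ref{sec:algorithm} turns it into an algorithm.
The hardness results are proved in Appendix \ref{sec:hardness-proofs}, and Table \ref{tab:symbols} lists the recurring symbols.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
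\hline
symbol & name & reference \\ \hline\hline
$F(S)$, $w_S$ & score and weighting & Definition \ref{def:score} \\ \hline
$\|\cdot\|$ & weighting norm & equation \eqref{eq:norm} \\ \hline
$\varphi_t$, $m_t$ & components of scale $t$ & equation \eqref{eq:scales} \\ \hline
$\rho_j$, $r_j$, $\tau$, $\kappa$ & parameters of the hierarchy & equation \eqref{eq:parameters} \\ \hline
$q_v$ & energy charged to a node & equation \eqref{eq:qv} \\ \hline
$\cost$ & cost of a partial solution & Definition \ref{def:partial} \\ \hline
\end{tabular}
\caption{Notation.}
\label{tab:symbols}
\end{table}

\section{Background on magnitude and subset selection}
\label{sec:background}

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.
Since $\bR^d$ embeds isometrically in every higher dimension, we assume in the construction of the algorithm that $d$ is odd and $d\geq3$.

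\subsection{Weighting with a target}

A \emph{measure} will mean a finitely supported signed measure $u=\sum_xu_x\delta_x$.
We write $\langle u,f\rangle=\sum_xu_xf(x)$, $\|u\|_1=\sum_x|u_x|$ and $\hat u(\xi)=\sum_xu_xe^{-i\xi\cdot x}$.
With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the Fourier transform of $e^{-|x|}$ gives
\begin{equation}\label{eq:norm}
\|u\|^2:=\sum_{x,x'}u_xu_{x'}e^{-|x-x'|}
=c_d\int_{\bR^d}|\hat u(\xi)|^2\langle\xi\rangle^{-(d+1)}\,d\xi
\end{equation}
for a constant $c_d>0$.
Hence the matrix $Z_S=(e^{-|x-x'|})_{x,x'\in S}$ is positive definite for every finite $S$.

\begin{defn}\label{def:score}
Let $X\subset\bR^d$ be finite and let $y:X\to\bR$ be a function, called the \textbf{target}.
The \textbf{weighting} of $S\subset X$ is the measure $w_S=Z_S^{-1}(y|_S)$, and the \textbf{score} of $S$ is
\[
F(S)=\langle w_S,y\rangle=\|w_S\|^2,\qquad F(\emptyset)=0.
\]
Given $1\leq k\leq n=\#X$, we put $\opt=\max\{F(S):S\subset X,\ \#S\leq k\}$.
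\end{defn}

We normalize a nonzero target so that $\max|y|=1$; then $\opt\geq1$.
We let $\Lambda\geq1$ be a Lipschitz constant of $y$ on $X$.

\begin{ex}\label{ex:targets}
\begin{enumerate}
\item For $y=1$, the score is the \textbf{magnitude} $\magn(S)$, and $\Lambda=1$.
\item Let $Y$ be the centered Gaussian process with covariance $e^{-|x-x'|}$, let $\mu$ be a Borel probability distribution on $\bR^d$, and put $y(x)=\int e^{-|x-z|}d\mu(z)$. Then
\[
F(S)=\operatorname{Var}\Big(\int Y\,d\mu\Big)-\operatorname{Var}\Big(\int Y\,d\mu\ \Big|\ Y|_S\Big).
\]
A point mass $\mu$ gives the regression problem of \cite{DasKempe08}, and a general $\mu$ gives the selection of nodes for Bayesian quadrature.
Since $y(x')\geq e^{-|x-x'|}y(x)$, we again have $\Lambda=1$ after normalization.
\end{enumerate}
In both cases any other bandwidth is obtained by rescaling the points.
\end{ex}

For a measure $u$ supported on $S$, completing the square gives
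\begin{equation}\label{eq:square}
2\langle u,y\rangle-\|u\|^2=F(S)-\|u-w_S\|^2\leq F(S).
\end{equation}
Maximizing over measures supported on a subset $A\subset S$, we obtain
\begin{equation}\label{eq:pythagoras}
F(S)-F(A)=\|w_S-w_A\|^2=\min_{\operatorname{supp}u\subset A}\|w_S-u\|^2.
\end{equation}
For magnitude, the first equality appears in the work of So \cite{So} on continuity of weightings.
It shows that $F$ is monotone, so a set with fewer than $k$ points can always be padded.

\subsection{Decomposition into scales}

Equation \eqref{eq:norm} identifies $\|\cdot\|$ with a negative Sobolev norm, as in Meckes \cite{Meckes}.
Because $(d+1)/2$ is an integer, the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:dual}
\langle u,f\rangle^2\leq C\|u\|^2\sum_{|\alpha|\leq(d+1)/2}\int|\partial^\alpha f|^2
\qquad(f\in C_c^\infty(\bR^d)).
\end{equation}

We also need a finite range decomposition of the kind constructed in \cite{Bauerschmidt}.
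Let $\beta$ be a positive multiple of $\exp(-1/(1-|\cdot|^2))$ on the unit ball of $\bR^{d+1}$, extended by zero.
Write $\hat\beta=h(|\cdot|)$.
The function $h$ is real and decays faster than every power, and $h\geq h(0)/2>0$ on $[0,1]$.
For $t>0$ and $x\in\bR^d$ put
\[
\varphi_t(x)=\int_{\bR}\beta(x/t,s)\cos(ts)\,ds .
\]
This function vanishes for $|x|\geq t$, and $\hat\varphi_t(\xi)=t^dh(t\langle\xi\rangle)$.
Integration by parts in $s$ gives
\begin{equation}\label{eq:derivatives}
|\partial^\alpha\varphi_t|\leq C_\alpha\,t^{-|\alpha|}(1+t)^{-(d+1)/2}.
\end{equation}
Let $m_t(\xi)=(2\pi)^{-d}t^dh(t\langle\xi\rangle)^2$.
Then $\int_0^\infty m_t(\xi)\,dt$ is a constant multiple of $\langle\xi\rangle^{-(d+1)}$.
We may therefore normalize $\beta$ so that
\begin{equation}\label{eq:scales}
\|u\|^2=\int_0^\infty\mathcal E_t(u)\,dt,
\qquad
\mathcal E_t(u):=t^{-d}\int(\varphi_t*u)(z)^2\,dz=\int m_t|\hat u|^2\,d\xi .
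\end{equation}

\section{Stability of weighting and score}
\label{sec:stability}

The algorithm will first move the points slightly, and will then select slightly too many of them.
This section shows that both can be afforded.

\subsection{Moving points}

The matrix $Z_S$ may be arbitrarily ill conditioned.
Nevertheless, the weighting of a Lipschitz target is polynomially bounded.
The proof tests the equation $Z_Sw=y$ against the weight $1/|x|$, a device used by Mayboroda and Maz'ya \cite{MayborodaMazya} for the biharmonic equation.

\begin{lem}\label{lem:weights}
If $|y|\leq1$ and $y$ is $\Lambda$-Lipschitz on $S$, with $\Lambda\geq1$, then $\|w_S\|_1\leq4\Lambda(\#S)^2$.
\end{lem}

\begin{proof}
Write $w=w_S$, and translate $S$ so that $|w_x|$ is largest at $x=0$.
On $S\setminus\{0\}$ consider the kernel $g(x,x')=|x|+|x'|-|x-x'|$.
It is positive semidefinite because Euclidean distance is of negative type \cite{Schoenberg}.
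Expanding gives $g\cdot(|x|+|x'|)=\frac12g^2+|x||x'|+x\cdot x'$, and hence
\[
(e^g-1)\Big(\frac1{|x|}+\frac1{|x'|}\Big)
=\Big(1+\frac{\frac12g^2+x\cdot x'}{|x||x'|}\Big)\Big(1+\sum_{l\geq1}\frac{g^l}{(l+1)!}\Big).
\]
By the Schur product theorem, the right side is $1$ plus a positive semidefinite kernel.
Put
\[
Q(x,x')=e^{-|x-x'|}-e^{-|x|-|x'|}=e^{-|x|-|x'|}(e^{g(x,x')}-1).
\]
Testing against the vector $(w_xe^{-|x|})_{x\neq0}$ yields
\[
2\sum_{x\neq0}\frac{w_x}{|x|}\sum_{x'\neq0}Q(x,x')w_{x'}
\geq\Big(\sum_{x\neq0}w_xe^{-|x|}\Big)^2=(y(0)-w_0)^2.
\]
Since $Z_Sw=y$, the inner sum on the left equals $y(x)-e^{-|x|}y(0)$, which is at most $(\Lambda+1)|x|$ in absolute value.
Thus
\[
w_0^2-2|w_0|\leq(y(0)-w_0)^2\leq2(\Lambda+1)(\#S-1)|w_0|,
\]
and so $|w_0|\leq4\Lambda\,\#S$.
\end{proof}

From now on $\varepsilon>0$ is smaller than a suitable constant depending on $d$.
We put $B=n\Lambda/\varepsilon$ and $W=4\Lambda n^2$, and write $\poly$ for any quantity bounded by $B^C$.

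\begin{prop}\label{prop:reduction}
At an additive loss of $3\varepsilon$ in the score, the problem reduces in polynomial time to instances with $|y|\leq1$ and $\opt\geq1/2$ in which every weighting satisfies $\|w_S\|_1\leq W$, and all distances between distinct points lie between
\[
\nu=\varepsilon/(4W^2)\qquad\text{and}\qquad\rho_0=5n^2W^2/\varepsilon .
\]
\end{prop}

\begin{proof}
Take a maximal $\nu$-separated subset $X'\subset X$, and a map $\pi:X\to X'$ that moves no point by more than $\nu$.
Insert the image of $w_S$ under $\pi$ into \eqref{eq:square}.
Lemma \ref{lem:weights} gives
\[
F(\pi(S))\geq F(S)-2W\Lambda\nu-2W^2\nu\geq F(S)-\varepsilon .
\]

Next, join two points of $X'$ if their distance is at most $R=W^2/\varepsilon$.
Each component has diameter at most $nR$.
Translate the $l$th component so that one of its points is $(3lnR,0,\dots,0)$, keeping the values of $y$.
The new set has diameter at most $\rho_0$.
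Different components remain at distance at least $R\geq2$, so $y$ is still $\Lambda$-Lipschitz and Lemma \ref{lem:weights} still applies.
Each entry of the kernel matrix changes by at most $e^{-R}$.
By \eqref{eq:square}, used in both directions, each score changes by at most $W^2e^{-R}\leq\varepsilon$.
\end{proof}

\subsection{Deleting points}

\begin{lem}\label{lem:delete}
Every $S\subset X$ with $\#S\geq2$ has a point $x$ such that
\[
F(S)-F(S\setminus\{x\})\leq C\,F(S)/\#S .
\]
\end{lem}

\begin{proof}
Let $s_x=\min\{1,\operatorname{dist}(x,S\setminus\{x\})\}$.
Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$.
For a measure $u$ on $S$ put $f=\sum_xu_xs_x\,\chi((\cdot-x)/s_x)$.
The summands have disjoint supports.
Hence $\langle u,f\rangle=\sum_xu_x^2s_x$, and for $|\alpha|\leq(d+1)/2$,
\[
\int|\partial^\alpha f|^2\leq C\sum_xu_x^2s_x^{2+d-2|\alpha|}\leq C\sum_xu_x^2s_x .
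\]
By \eqref{eq:dual},
\begin{equation}\label{eq:diagonal}
\sum_{x\in S}u_x^2s_x\leq C\|u\|^2 .
\end{equation}
For $u=w_S$, some $x$ therefore satisfies $u_x^2s_x\leq CF(S)/\#S$.
Move the mass at $x$ to its nearest neighbor if $s_x<1$, and discard it otherwise.
The change has squared norm at most $2u_x^2s_x$, so \eqref{eq:pythagoras} finishes the proof.
\end{proof}

\section{A random decomposition of weighting}
\label{sec:decomposition}

Fix an instance as in Proposition \ref{prop:reduction}.
We will bound $\|u\|^2$ from above by a sum of terms attached to the nodes of a tree.
The tree comes from random cuts, with one modification: each point $x$ is replaced by the segment $\{x\}\times[0,1]$, and the cuts are slightly tilted.
A point near a cut then divides its weight between the two sides.

\subsection{Cells and costs}

Let $D=4\sqrt d$ and $\rho_j=2^{-j}\rho_0$.
Let $L\geq2$ be the least integer with $D\rho_L<\nu$, so that $L\leq C\log B$.
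Put
\begin{equation}\label{eq:parameters}
\tau=(\varepsilon/L)^2,\qquad
\kappa=\frac{\varepsilon}{\log(1/\tau)},\qquad
r_j=\kappa\rho_j\quad(1\leq j\leq L),
\end{equation}
together with $r_0=\infty$ and $r_{L+1}=0$.
Note that $\kappa\leq\varepsilon$ and $L\tau\log(1/\tau)\leq\varepsilon$.

A \emph{cut} is a pair $a=(j,l)$ with $1\leq j\leq L$ and $1\leq l\leq d$.
Its level is $j$ and its mesh is $\rho(a)=\rho_j$.
For each cut choose, independently and uniformly, a unit vector $\theta_a$ within distance $1/(2\sqrt d)$ of the $l$th basis vector, a slope $\lambda_a\in[-1,1]$, and an offset $o_a\in[0,1]$.
Define
\[
\ell_a(x,\zeta)=\frac{\theta_a\cdot x}{\rho(a)}+\tau\lambda_a\zeta+o_a
\qquad\big((x,\zeta)\in\bR^d\times[0,1]\big).
\]

\begin{defn}
Two points of $\bR^d\times[0,1]$ lie in the same \textbf{cell of level $j$} if $\lfloor\ell_a\rfloor$ agrees on them for all cuts of level at most $j$.
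Let $V_j$ be the set of cells of level $j$ that meet $X\times[0,1]$.
These cells, for $0\leq j\leq L$, are the \textbf{nodes} of a tree in which the parent of $v\in V_j$ is the cell of level $j-1$ containing it.
We write $X_v$ for the set of points whose segments meet $v$, and $v'\preceq v$ if $v'$ is $v$ or a descendant of $v$.
\end{defn}

The $d$ directions of one level form a matrix within operator distance $1/2$ of the identity.
Two points of a cell of level $j\geq1$ satisfy $|\theta_a\cdot(x-x')|\leq2\rho_j$ for these directions.
Hence
\[
\operatorname{diam}X_v\leq D\rho_j\qquad(v\in V_j),
\]
which also holds at the root.
It follows that each node has at most $b=(2D+3)^d$ children, and that $X_v$ is a single point when $v$ is a leaf.
Along one segment each $\lfloor\ell_a\rfloor$ changes at most once, and does so with probability at most $\tau$.
Thus a segment meets at most $1+dL$ leaves, the tree has $\poly$ nodes, and
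\begin{equation}\label{eq:copies}
\bE\,\#\{v\in V_L:x\in X_v\}\leq1+dL\tau\leq1+d\varepsilon\qquad(x\in X).
\end{equation}

The nodes of level $j$ are responsible for the scales $r_{j+1}<t<r_j$.
For such $t$, and a cut $a$ of level at most $j$, put $p_a=\tau+2t/\rho(a)$.
Summing over these cuts,
\begin{equation}\label{eq:sums}
\sum_a\frac t{\rho(a)}\leq2d\kappa\leq1,\qquad
\sum_ap_a\leq dL\tau+4d\kappa\leq\frac12 .
\end{equation}
We say that $a$ \emph{hits} $(z,t)$ if $\ell_a(z,\frac12)$ is within $p_a/2$ of an integer.
Let $H_j(z,t)$ be the number of cuts of level at most $j$ that hit $(z,t)$.

Consider the cylinder $\{|x-z|\leq t\}\times[0,1]$.
On it, $\ell_a$ stays within $p_a/2$ of $\ell_a(z,\frac12)$.
So a cut that does not hit leaves the cylinder whole, and a cut that hits divides it by at most one hyperplane.
Since $H$ hyperplanes divide $\bR^{d+1}$ into at most $(H+1)^{d+1}$ parts, the cylinder meets at most
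\[
N_j(z,t):=(H_j(z,t)+1)^{d+1}\leq CL^{d+1}
\]
cells of level $j$.
For $v\in V_j$ define the positive semidefinite form
\begin{equation}\label{eq:qv}
q_v(u)=\int_{r_{j+1}}^{r_j}t^{-d}\int N_j(z,t)\,(\varphi_t*u)(z)^2\,dz\,dt .
\end{equation}
By \eqref{eq:scales}, $q_v(u)\leq CL^{d+1}\|u\|_1^2$.

\begin{defn}\label{def:partial}
A \textbf{partial solution} at $v$ assigns to each leaf $v'\preceq v$ a measure $u_{v'}$ on the one-point set $X_{v'}$.
For every other $v'\preceq v$, let $u_{v'}$ be the sum over the leaves below $v'$.
The \textbf{measure} of the partial solution is $u_v$, its \textbf{size} is the number of leaves with $u_{v'}\neq0$, and its \textbf{cost} is $\sum_{v'\preceq v}q_{v'}(u_{v'})$.
\end{defn}

We denote a partial solution and its measure by the same letter.

\begin{lem}\label{lem:sound}
A partial solution $u$ at $v\in V_j$ satisfies $\cost(u)\geq\int_0^{r_j}\mathcal E_t(u)\,dt$.
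In particular, $\cost(u)\geq\|u\|^2$ at the root.
\end{lem}

\begin{proof}
Let $j'\geq j$ and $r_{j'+1}<t<r_{j'}$.
The measure $u$ is the sum of the $u_{v'}$ over $v'\in V_{j'}$ with $v'\preceq v$.
At most $N_{j'}(z,t)$ of the numbers $(\varphi_t*u_{v'})(z)$ are nonzero.
Apply the Cauchy--Schwarz inequality, integrate, and sum over $j'$.
\end{proof}

\subsection{Expected cost}

Every measure $w$ on $X$ induces a partial solution at the root.
Its piece $w^v$ at the node $v$ has mass
\[
w^v_x=w_x\cdot\big|\{\zeta\in[0,1]:(x,\zeta)\in v\}\big|
\]
at $x$.
For this partial solution, Lemma \ref{lem:sound} is nearly an equality on average.

\begin{prop}\label{prop:structure}
For every fixed measure $w$ on $X$,
\[
\bE\sum_vq_v(w^v)\leq(1+C\varepsilon)\|w\|^2 .
\]
\end{prop}

\begin{proof}
Fix $j$ and $r_{j+1}<t<r_j$.
All cuts below have level at most $j$.
We estimate
\[
I_t=\bE\ t^{-d}\int N_j(z,t)\sum_{v\in V_j}(\varphi_t*w^v)(z)^2\,dz
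\]
by averaging over the offsets, the slopes and the directions in turn.

\emph{Offsets.}
Put $K=2^{d+1}$, so that $N_j\leq K^{H_j}$.
The sum over $v$ equals
\[
\sum_{x,x'}w_xw_{x'}\varphi_t(z-x)\varphi_t(z-x')
\int_0^1\!\!\int_0^1\mathbf 1\{(x,\zeta),(x',\zeta')\text{ share a cell}\}\,d\zeta\,d\zeta' .
\]
Only points $x,x'$ within distance $t$ of $z$ contribute.
For them, the difference $s_a=\ell_a(x,\zeta)-\ell_a(x',\zeta')$ satisfies $|s_a|\leq p_a$.
Over the choice of $o_a$, the cut $a$ hits with probability $p_a$.
It separates the two points with probability $|s_a|$, and separation implies a hit.
Since the offsets are independent, the mean of $K^{H_j}$ times the double integral is $G(x-x')$, where
\[
G(x)=\bE\int_0^1\!\!\int_0^1\prod_a\Big[1-p_a+K\Big(p_a-\Big|\frac{\theta_a\cdot x}{\rho(a)}+\tau\lambda_a(\zeta-\zeta')\Big|\Big)_+\Big]d\zeta\,d\zeta' .
\]
This function does not depend on $z$.

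Let $\eta_a$ be further independent random variables, with the Fej\'er densities
\[
\frac{1-\cos(p_a\eta)}{\pi p_a\eta^2}\leq\frac1{p_a\eta^2}.
\]
Then $(p_a-|s|)_+=p_a\,\bE e^{is\eta_a}$.
For a set $J$ of cuts put
\[
\xi_a=\frac{\eta_a\theta_a}{\rho(a)},\qquad
\xi_J=\sum_{a\in J}\xi_a,\qquad
\sigma_J=\sinc^2\Big(\frac\tau2\sum_{a\in J}\lambda_a\eta_a\Big),
\]
where $\sinc s=(\sin s)/s$.
Expanding the product and integrating over $\zeta$ and $\zeta'$ gives
\[
G(x)=\sum_J\prod_{a\notin J}(1-p_a)\prod_{a\in J}(Kp_a)\ \bE\big[\sigma_Je^{i\xi_J\cdot x}\big].
\]
We now integrate over $z$, using
\[
t^{-d}\int\varphi_t(z-x)\varphi_t(z-x')\,dz=\int m_t(\xi)e^{i\xi\cdot(x-x')}\,d\xi .
\]
After summation over $x,x'$, each $J$ contributes a nonnegative term.
We may therefore drop the factors $1-p_a$, and obtain
\begin{equation}\label{eq:expansion}
I_t\leq\mathcal E_t(w)+\sum_{J\neq\emptyset}\prod_{a\in J}(Kp_a)\int|\hat w(\xi)|^2\,\bE\big[\sigma_Jm_t(\xi-\xi_J)\big]\,d\xi .
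\end{equation}

\emph{Slopes.}
Let $J\neq\emptyset$ and condition on all $\eta_a$ and $\theta_a$.
Choose $a\in J$ with $|\eta_a|$ largest.
By \eqref{eq:sums}, $t|\xi_J|\leq|\eta_a|$.
Since $\int_\bR\sinc^2=\pi$, averaging over $\lambda_a$ alone bounds the mean of $\sigma_J$ by
\[
\min\Big\{1,\frac\pi{\tau|\eta_a|}\Big\}
\leq\frac C{1+\tau t|\xi_J|}
\leq C\,\frac{1+t|\xi-\xi_J|}{1+\tau t|\xi|}.
\]
Put $\omega_t(\xi)=t^d(1+t|\xi|)^{-(d+1)}$.
The rapid decay of $h$ gives
\[
(1+t|\xi|)\,m_t(\xi)\leq C(1+t)^{-(d+2)}\omega_t(\xi).
\]
Consequently,
\begin{equation}\label{eq:damping}
\bE\big[\sigma_Jm_t(\xi-\xi_J)\big]\leq\frac{C\ \bE\,\omega_t(\xi-\xi_J)}{(1+t)^{d+2}(1+\tau t|\xi|)} .
\end{equation}

\emph{Directions.}
We claim that there is a constant $C_1=C_1(d)$ such that
\begin{equation}\label{eq:convolution}
\bE\,\omega_t(\xi-\xi_a)\leq C_1\omega_t(\xi)\qquad\text{for all }\xi .
\end{equation}
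For $t|\xi|\leq2$ this follows from $\omega_t\leq t^d$, so let $t|\xi|>2$.
The event $|\xi_a|\leq|\xi|/2$ contributes at most $2^{d+1}\omega_t(\xi)$.
The direction $\theta_a$ has bounded density on the sphere, and $p_a\rho(a)\geq2t$.
Hence the density of $\xi_a$ at a point $\xi'$ is at most
\[
\frac C{|\xi'|^{d-1}}\cdot\frac1{p_a\rho(a)|\xi'|^2}\leq\frac{Ct^d}{(t|\xi'|)^{d+1}} .
\]
For $|\xi'|>|\xi|/2$ this is at most $C\omega_t(\xi)$.
As $\int\omega_t\leq C$, the claim follows.

By independence, \eqref{eq:convolution} gives $\bE\,\omega_t(\xi-\xi_J)\leq C_1^{\#J}\omega_t(\xi)$.
Moreover, by \eqref{eq:sums},
\[
\sum_{J\neq\emptyset}\prod_{a\in J}(KC_1p_a)\leq e^{KC_1\sum_ap_a}-1\leq C(L\tau+\kappa).
\]

\emph{Integration over scales.}
Insert these bounds and \eqref{eq:damping} into \eqref{eq:expansion}, and integrate over $t$.
This yields
\[
\bE\sum_vq_v(w^v)\leq\|w\|^2+C(L\tau+\kappa)\int|\hat w(\xi)|^2\,\Omega(\xi)\,d\xi,
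\]
where
\[
\Omega(\xi)=\int_0^\infty\frac{t^d\,dt}{(1+t)^{d+2}(1+t|\xi|)^{d+1}(1+\tau t|\xi|)} .
\]
We always have $\Omega\leq C$.
For $|\xi|\geq1$, the substitution $s=t|\xi|$ gives
\[
\Omega(\xi)\leq|\xi|^{-(d+1)}\int_0^\infty\frac{ds}{(1+s)(1+\tau s)}
=|\xi|^{-(d+1)}\,\frac{\log(1/\tau)}{1-\tau}.
\]
By \eqref{eq:norm}, the error is at most $C(L\tau+\kappa)\log(1/\tau)\|w\|^2\leq C\varepsilon\|w\|^2$.
\end{proof}

\begin{rmk}
The last integral explains the tilt.
For $\tau=0$ it diverges logarithmically, which corresponds to a loss of order $\kappa$ on each of the $L$ levels.
We would then have to take $\kappa<1/L$, and the tables of the next section would have quasi-polynomial size.
Sharing a small fraction of the points replaces $L$ by $\log(L/\varepsilon)$.
\end{rmk}

\section{Application to subset selection}
\label{sec:algorithm}

We now search for a cheap partial solution at the root.
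A node describes each partial solution by a few moments, stored with high precision, and by a larger number of Fourier coefficients, stored with low precision.
The moments ensure that the rounding errors of many small cells do not add up at large scales.

\subsection{Steps of the algorithm}

Put
\[
P=4d(d+5),\qquad
M=\big\lceil\kappa^{-3}L^{1/(4d)}\big\rceil,\qquad
U_j=\big(\rho_j^d(1+1/r_j)^{d+1}\big)^{1/2}.
\]
Let $\gamma=B^{-C_2}$, where the constant $C_2=C_2(d)$ will be fixed in the proof of Theorem \ref{thm:main}.
In expressions of the form $\poly\cdot\gamma$, the first factor does not depend on $C_2$.

The algorithm evaluates each term $q_v(u)$ from above with error at most $\gamma$ (see Remark \ref{rmk:precision}).
From here on, $\cost$ denotes the sum of these recorded values.
Lemma \ref{lem:sound} remains true.

For $v\in V_j$ fix a point $x_v\in X_v$.
Given a measure $u$ on $X_v$, let $\tilde u$ be its image under $x\mapsto(x-x_v)/(D\rho_j)$.
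It is supported in the closed unit ball.

\begin{defn}\label{def:signature}
Let $1\leq j<L$.
The \textbf{signature} of a partial solution $u$ at $v\in V_j$ consists of
\begin{enumerate}
\item its size;
\item the least number $\bar c\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\bar c\geq\cost(u)$;
\item the numbers $\langle u,y\rangle$ and $\langle\tilde u,x^\alpha\rangle$ for $|\alpha|<P$, rounded to multiples of $\gamma$;
\item the real and imaginary parts of $\langle\tilde u,e^{im\cdot x}\rangle$ for $m\in\bZ^d$ with $|m|_\infty\leq M$, rounded to multiples of $M^{-P}U_j\sqrt{\bar c}$.
\end{enumerate}
\end{defn}

\paragraph{\textbf{Preparation}}
Apply Proposition \ref{prop:reduction}, draw the cuts, and build the tree.

\paragraph{\textbf{Tables}}
The table of a leaf with point $x$ contains all measures $s\delta_x$ with $s\in\gamma\bZ$ and $|s|\leq W$.
At any other node, form the \emph{candidates} by choosing one table entry from each child in all possible ways.
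If the node is not the root, its table keeps one candidate of least cost for each signature that occurs.

\paragraph{\textbf{Selection}}
Among the candidates at the root of size at most $(1+5d\varepsilon)k$, take one that maximizes $2\langle u,y\rangle-\cost(u)$.
Let $S_1$ be the support of its measure.

\paragraph{\textbf{Trimming}}
Starting from $S_1$, repeatedly delete the point whose removal lowers the score least, until at most $k$ points remain.
Return the corresponding points of the original instance, padded to size $k$.

\subsection{Approximation guarantee}

\begin{lem}\label{lem:size}
Every partial solution $u$ at a node of level $1\leq j<L$ satisfies
\begin{equation}\label{eq:coefficients}
|\langle\tilde u,e^{im\cdot x}\rangle|\leq C(1+|m|)^{d+1}U_j\sqrt{\bar c}\qquad(m\in\bZ^d).
\end{equation}
Every table has at most $\exp(C\varepsilon^{-25d})\,B^C$ entries.
\end{lem}

\begin{proof}
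Write $r=r_j$ and $\rho=\rho_j$.
We have $h\geq c$ on $[0,1]$, and $1+r\langle\xi\rangle\leq(1+r)(1+\rho|\xi|)$.
Therefore
\[
\int_0^rm_t(\xi)\,dt\geq c\min\{r,\langle\xi\rangle^{-1}\}^{d+1}
\geq c\,(1+1/r)^{-(d+1)}(1+\rho|\xi|)^{-(d+1)} .
\]
A change of variables in \eqref{eq:norm}, followed by Lemma \ref{lem:sound}, gives
\[
\|\tilde u\|^2\leq C\rho^d\int|\hat u(\xi)|^2(1+\rho|\xi|)^{-(d+1)}\,d\xi\leq CU_j^2\,\bar c .
\]
Let $\chi$ be a fixed smooth function that equals $1$ on the unit ball and is supported in the ball of radius $2$.
Applying \eqref{eq:dual} to the real and imaginary parts of $\chi e^{im\cdot x}$ proves \eqref{eq:coefficients}.

Every candidate has $\|u\|_1\leq\poly$ and $\cost(u)\leq\poly$.
So items (1)--(3) of the signature, which comprise a bounded number of entries, take $B^C$ values.
By \eqref{eq:coefficients}, each of the $2(2M+1)^d$ numbers in item (4) takes at most $CM^{P+d+1}$ values.
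Together they take at most $\exp(CM^{2d})$ values.
Finally, by Young's inequality,
\[
M^{2d}\leq C\varepsilon^{-6d}\log^{6d}(L/\varepsilon)\,L^{1/2}
\leq C\varepsilon^{-6d-1/4}L^{3/4}
\leq C(\varepsilon^{-25d}+L),
\]
and $L\leq C\log B$.
\end{proof}

\begin{lem}\label{lem:exchange}
Let $e$ be the difference of the measures of two partial solutions at $v'\in V_j$ with the same signature, where $1\leq j<L$.
For every $v\in V_l$ with $l<j$,
\[
q_v(e)\leq C\varepsilon^2L^{-4}\,b^{-(j-l)}\,\bar c+\poly\cdot\gamma .
\]
\end{lem}

\begin{proof}
Let $t\geq r_j$ and $z\in\bR^d$.
Then $(\varphi_t*e)(z)=\langle\tilde e,f\rangle$, where
\[
f(x)=\varphi_t(z-x_{v'}-D\rho_jx).
\]
Write $f=f_0+f_1$, with $f_0$ the Taylor polynomial of $f$ at $0$ of degree less than $P$.
By item (3), estimate \eqref{eq:derivatives} and $\rho_j/t\leq1/\kappa$,
\[
|\langle\tilde e,f_0\rangle|\leq C\gamma\,\kappa^{-P}(1+t)^{-(d+1)/2}.
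\]

On the ball of radius $2$, all derivatives of $f_1$ up to order $P$ are bounded by
\[
A_t=C(\rho_j/t)^P(1+t)^{-(d+1)/2}.
\]
Expand $\chi f_1$ in a Fourier series on $[-\pi,\pi]^d$, with $\chi$ as in the previous proof.
Its $m$th coefficient is at most $CA_t(1+|m|)^{-P}$ in absolute value.
Use item (4) for $|m|_\infty\leq M$, and \eqref{eq:coefficients} for the remaining $m$.
This gives
\begin{align*}
|\langle\tilde e,f_1\rangle|
&\leq CA_tU_j\sqrt{\bar c}\,\Big(M^{-P}+\sum_{|m|_\infty>M}|m|^{d+1-P}\Big)\\
&\leq C\kappa^{-P-(d+1)/2}M^{2d+1-P}(r_j/t)^P(\bar c/\rho_j)^{1/2}.
\end{align*}
In the second line we used $U_j^2=\kappa^{-(d+1)}(1+r_j)^{d+1}/\rho_j$ and $t\geq r_j$.

The function $\varphi_t*e$ vanishes outside a ball of radius $t+D\rho_j\leq Ct/\kappa$.
Also $N_l\leq CL^{d+1}$, and $q_v$ involves only scales $t\geq r_{l+1}\geq r_j$.
Since
\[
\frac1{\rho_j}\int_{r_{l+1}}^\infty(r_j/t)^{2P}\,dt\leq\kappa\,2^{-(2P-1)(j-l-1)},
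\]
we obtain
\[
q_v(e)\leq CL^{d+1}\kappa^{-2P-2d}M^{4d+2-2P}\,2^{-(2P-1)(j-l-1)}\,\bar c+\poly\cdot\gamma .
\]
The choice of $P$ and $M$ ensures that
\[
M^{2P-4d-2}\geq M^P\geq\kappa^{-3P}L^{d+5},\qquad
\kappa^{P-2d}\leq\varepsilon^2,\qquad
2^{2P-1}\geq b .
\]
These three inequalities give the stated bound.
\end{proof}

\begin{thm}\label{thm:main}
For every $d$ there are a constant $C$ and a randomized algorithm with the following property.
Its input is a set $X$ of $n$ points in $\bR^d$, a $\Lambda$-Lipschitz target $y$ with $\max|y|=1$ and $\Lambda\geq1$, an integer $1\leq k\leq n$, and $\varepsilon\in(0,1)$.
It returns a set $S\subset X$ of size $k$ such that
\[
F(S)\geq(1-\varepsilon)\,\opt
\]
with probability at least $1/2$.
Its running time is $\exp(C\varepsilon^{-C})\,(n\Lambda)^C$ times a fixed polynomial in the input length.
\end{thm}

\begin{proof}
It suffices to treat small $\varepsilon$ and obtain the factor $1-C\varepsilon$ on the instance given by Proposition \ref{prop:reduction}; then replace $\varepsilon$ by $\varepsilon/C$.
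The running time follows from Lemma \ref{lem:size} and Remark \ref{rmk:precision}, because the tree has $\poly$ nodes with at most $b$ children each.

\emph{A good tree.}
Let $w$ be the weighting of an optimal set, so that $\langle w,y\rangle=\|w\|^2=\opt$.
Put $\Gamma_0=\sum_vq_v(w^v)$.
By Lemma \ref{lem:sound}, the variable $\Gamma_0-\opt$ is nonnegative.
Apply Markov's inequality to it, using Proposition \ref{prop:structure}.
Apply it also to the number of additional leaves met by the segments of the optimal set, using \eqref{eq:copies}.
With probability at least $3/5$,
\begin{equation}\label{eq:good}
\Gamma_0\leq(1+C\varepsilon)\opt,\qquad
\#\{v\in V_L:w^v\neq0\}\leq(1+5d\varepsilon)k .
\end{equation}
Assume that \eqref{eq:good} holds.

\emph{Following the optimum through the tables.}
We define candidates $g_v$ and table entries $u^v$ from the leaves upward.
At a leaf, let $g_v=u^v$ be $w^v$ with its mass rounded toward zero to a multiple of $\gamma$.
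At any other node, let $g_v$ be the candidate formed from the entries $u^{v'}$ of its children.
If this node is not the root, let $u^v$ be the table entry with the signature of $g_v$.
Let $\bar c_v$ be item (2) of that signature, and let $e_v=u^v-g_v$ as measures.

The substitutions preserve size, and each changes $\langle\cdot,y\rangle$ by at most $C\gamma$.
So the candidate $g$ at the root has size at most $(1+5d\varepsilon)k$, and
\begin{equation}\label{eq:linear}
\langle g,y\rangle\geq\opt-\poly\cdot\gamma .
\end{equation}
The substitutions never increase cost.
By induction on the tree,
\[
\cost(g_v)\leq\sum_{v'\preceq v}\big(q_{v'}(g_{v'})+\gamma\big).
\]
Put $\Gamma=\sum_vq_v(g_v)$.
Since $\bar c_v\leq2\cost(g_v)+\gamma$, and nodes of one level have disjoint subtrees,
\begin{equation}\label{eq:budget}
\cost(g)\leq\Gamma+\poly\cdot\gamma,\qquad
\sum_{v\in V_j}\bar c_v\leq2\Gamma+\poly\cdot\gamma\quad(1\leq j<L).
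\end{equation}

\emph{Bounding $\Gamma$.}
For $v\in V_l$ we have the identity of measures
\[
g_v=w^v+e_v^\circ+\sum_{l<j<L}e_{v,j},
\qquad
e_{v,j}=\sum_{v'\in V_j,\ v'\preceq v}e_{v'} .
\]
Here $e^\circ_v$ is the sum of the rounding errors at the leaves, so $\sum_vq_v(e_v^\circ)\leq\poly\cdot\gamma$.
The sum defining $e_{v,j}$ has at most $b^{j-l}\leq\poly$ terms.
The Cauchy--Schwarz inequality, Lemma \ref{lem:exchange} and \eqref{eq:budget} give
\begin{align*}
\sum_{v\in V_l}q_v(e_{v,j})
&\leq b^{j-l}\sum_{v\in V_l}\ \sum_{v'\in V_j,\ v'\preceq v}q_v(e_{v'})\\
&\leq C\varepsilon^2L^{-4}\,\Gamma+\poly\cdot\gamma .
\end{align*}
There are at most $L^2$ pairs $(l,j)$.
The triangle inequality for the seminorm $(\sum_vq_v)^{1/2}$ therefore yields
\[
\sqrt\Gamma\leq\sqrt{\Gamma_0}+C\varepsilon\sqrt\Gamma+\sqrt{\poly\cdot\gamma}.
\]
Now fix $C_2$ so large that all the terms $\poly\cdot\gamma$ above are at most $\varepsilon^2$.
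Since $\opt\geq1/2$ and $\varepsilon$ is small, \eqref{eq:good} gives $\Gamma\leq(1+C\varepsilon)\opt$.

\emph{The output.}
Let $u$ be the selected candidate.
By \eqref{eq:square}, Lemma \ref{lem:sound}, \eqref{eq:linear} and \eqref{eq:budget},
\[
F(S_1)\geq2\langle u,y\rangle-\cost(u)\geq2\langle g,y\rangle-\cost(g)\geq(1-C\varepsilon)\opt .
\]
Trimming deletes at most $5d\varepsilon k$ points.
By Lemma \ref{lem:delete}, each deletion loses at most $CF(S_1)/k$.
The returned set thus has score at least $(1-C\varepsilon)\opt$.
\end{proof}

\begin{rmk}\label{rmk:precision}
For rational input, all numerical quantities after Proposition \ref{prop:reduction} are needed only to accuracy $B^{-C}$.
\begin{enumerate}
\item In \eqref{eq:qv}, the scales $t<B^{-C}$ and $t>B^C$ are negligible by \eqref{eq:derivatives}.
Elsewhere the integrand has polynomially bounded size and gradient away from polynomially many hyperplanes.
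A Riemann sum with $\poly$ points evaluates it.
\item Signatures may be computed from approximations that are accurate to one rounding step. This changes only the constants.
\item By \eqref{eq:diagonal}, the least eigenvalue of $Z_S$ is at least $c\nu$, so scores can be computed to the required accuracy.
\item The tree depends only on the values of $\lfloor\ell_a\rfloor$ at the endpoints of the segments and on the order of the crossings along each segment.
As offsets and slopes are uniform, $C\log B$ bits of each random number determine these data with probability at least $0.99$.
\end{enumerate}
Repeating the algorithm and keeping the best set makes the failure probability exponentially small.
\end{rmk}

Both targets of Example \ref{ex:targets} have $\Lambda=1$, which gives the following.

\begin{cor}\label{cor:main}
In every fixed dimension and for every bandwidth, the following problems have randomized efficient polynomial-time approximation schemes:
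\begin{enumerate}
\item selecting $k$ out of $n$ points with maximum Solow--Polasky diversity;
\item selecting $k$ out of $n$ observation sites of a Gaussian process $Y$ with exponential covariance so as to maximize the explained variance of $\int Y\,d\mu$, where $\mu$ is a probability distribution and the covariances with the sites are given.
\end{enumerate}
\end{cor}

\subsection{Hardness}

The first result below is a quantitative form of the planar NP-hardness in \cite{EPDplane}.
It shows that the dependence on $1/\varepsilon$ in Theorem \ref{thm:main} cannot be polynomial.
The second shows that the theorem does not extend to all metric spaces with positive definite kernel matrices.
Both are proved in Appendix \ref{sec:hardness-proofs}.

\begin{prop}\label{prop:plane}
There is an absolute constant $C$ such that it is NP-hard to approximate the largest magnitude of $k$ out of $n$ points in $\bR^2$ within a factor $1-n^{-C}$.
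\end{prop}

\begin{prop}\label{prop:hamming}
For subsets of a scaled Hamming cube of unbounded dimension, it is NP-hard to approximate the largest magnitude of $k$ points within a factor $0.95$.
\end{prop}

These statements also exclude randomized algorithms, unless $\mathrm{NP}\subset\mathrm{BPP}$.

\subsection{Comparison with earlier work}

The exact algorithms of \cite{DasKempe08,Emmerich} for the exponential kernel rely on a linear order, along which the objective splits into terms for consecutive points.
Das and Kempe \cite{DasKempe08} also give an approximation scheme for covariance matrices of constant bandwidth.
Our matrices are dense, and arbitrarily many points may be strongly correlated.
The greedy guarantee of \cite{DasKempe11} holds for all covariances, but depends on a submodularity ratio.
Its spectral lower bound tends to zero when two points approach each other.

Dynamic programming over a shifted hierarchy goes back to Arora \cite{Arora}, and to Erlebach, Jansen and Seidel \cite{EJS} for objects of many sizes.
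Summarizing a cell by its moments is the idea of the fast multipole method \cite{GreengardRokhlin}.
The additional ingredients here are the tilted cuts of Proposition \ref{prop:structure}, which control the cancellation in signed weights, and the two precisions of Definition \ref{def:signature}, which keep the tables polynomial.

\subsection{Limitations}

The algorithm is randomized, and its constants make it impractical as it stands.
Its guarantee concerns the explained variance and gives no relative bound on the residual variance.
For an arbitrary target, the running time is polynomial in $\Lambda$ rather than in $\log\Lambda$.
We have not determined the approximability in Euclidean space of unbounded dimension, nor for smoother kernels.

\section{Conclusion}

In each fixed dimension $d\geq2$, maximum Solow--Polasky diversity can be approximated arbitrarily well in randomized polynomial time.
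It has no fully polynomial scheme under standard complexity assumptions.
The same algorithm selects nearly optimal observation sites for a Gaussian process with exponential covariance.
It works because a weighting can be divided among the cells of a random hierarchy at almost no cost once a few points are shared, and the resulting excess of points can be removed afterward.

\appendix

\section{Proof of hardness propositions}
\label{sec:hardness-proofs}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
We use the construction of Clark, Colbourn and Johnson \cite{CCJ} for unit disk graphs, keeping a gap in the distances.
Independent set is NP-hard on planar graphs of maximum degree $3$ \cite{GareyJohnson}.
Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges as internally disjoint grid paths \cite{Valiant}.

Enlarge the drawing by a factor $6$ and take all integer points on it.
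On each edge, replace the point at distance $3$ from one chosen end by the two points at distances $8/3$ and $10/3$.
Consecutive points now have distance $2/3$ or $1$, and all other pairs have distance at least $4/3$.
Every edge has an even number of interior points, so the independence number increases by exactly half their total number.
Hence it is NP-hard to decide whether the resulting $n$ points include $k$ with all mutual distances at least $4/3$.

Multiply the coordinates by $s=\lceil3\log(3n^3)\rceil$ and put $a=e^{-s}$.
Then $n^3a^{4/3}\leq a/3$, and $1/a$ is polynomial in $n$.
For a set $S$ of size $k$ write $Z_S=I+E$.
The entries of $E$ lie in $[0,a^{2/3}]$, so its operator norm is at most $1/2$.
Thus
\[
\magn(S)=k-\mathbf 1^\top E\mathbf 1+(E\mathbf 1)^\top Z_S^{-1}(E\mathbf 1),
\]
and the last term lies in $[0,2n^3a^{4/3}]$.
If $S$ contains no consecutive pair, then $\magn(S)\geq k-a/3$.
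Otherwise $\mathbf 1^\top E\mathbf 1\geq2a$, and $\magn(S)\leq k-4a/3$.
The relative gap is at least $a/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hamming}]
We use Feige's theorem \cite{Feige} in the following form (see also \cite{FeigeVondrak}).
For every $\eta>0$, given a family of subsets of a finite set $U$ and an integer $k$, it is NP-hard to distinguish between two cases:
some $k$ members partition $U$, or any $k$ members cover at most a fraction $1-1/e+\eta$ of $U$.
Take $\eta=0.001$.
We may assume $k\geq100$, since smaller $k$ can be handled by enumeration.
In the second case, any $k+1$ members then cover at most a fraction $1.01\,(1-1/e+\eta)<0.64$.

Put $N=\#U$ and give $\{0,1\}^U$ the Hamming distance divided by $N$.
Let $X$ consist of $0$ and the indicator vectors of the members, and let the budget be $k+1$.
We use four facts from \cite[Section 2]{Leinster}:
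\begin{enumerate}
\item two points at distance $t$ have magnitude $1+\tanh(t/2)$;
\item $\magn-1$ is additive when spaces are joined at one point;
\item magnitude is multiplicative, and positive definiteness is preserved, under $\ell_1$ products;
\item magnitude is monotone on subsets of a positive definite space.
\end{enumerate}

In the first case, $0$ and the members of the partition form a star whose legs $t_1,\dots,t_k$ sum to $1$.
Since $\tanh$ is subadditive on $[0,\infty)$, its magnitude is
\[
1+\sum_l\tanh(t_l/2)\geq1+\tanh(1/2)>1.462 .
\]
In the second case, any $k+1$ points of $X$ lie in a subcube of dimension at most $0.64N$.
Their magnitude is at most
\[
\big(1+\tanh(1/(2N))\big)^{0.64N}\leq e^{0.32}<1.378<0.95\cdot1.462 .\qedhere
\]
\end{proof}

\end{document}
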